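# On Semi-Supervised Estimation of Distributions Chosen One Variable at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the joint probability mass function (pmf) of $d$ features and a label from $m$ labeled and $n$ unlabeled samples. Nature picks the conditional law of each variable after seeing the sampled values of the earlier ones. Under $l_p^p$ loss, we show that this freedom multiplies the minimax rate for the feature pmf by $(2+o(1))\log T$ as $T=\min\{d,\log(m+n),1/|p-2|\}$ grows. For $p=2$ and $d\to\infty$ we find the first-order risk for the joint pmf at every ratio of $n$ to $m$. With many features, the unlabeled samples replace a known marginal if and only if $m\log\log m=o(n)$. At the threshold, the composition of univariate minimax estimators is suboptimal by a factor of at least $5/2$.

## I. Introduction

The minimax theory [1] of pmf estimation is well developed for a single variable. Trybuła found the exact solution under $l_2^2$ loss [2], and first-order constants are known for $l_1$ loss and for smooth divergences [3], [4]. Erol, Sula and Zheng [5] studied a pair $(X,Y)$ with $m$ complete samples and $n$ samples of $X$ alone. For fixed alphabets, $p\ge2$ and $m=o(n)$, they showed that composing univariate minimax estimators is optimal to first order. Erol and Zheng [6] extended this to $1\le p<2$ and to $f$-divergences.

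Both papers pass through an auxiliary game in which $p_X$ is known and nature sees the sampled values of $X$ before choosing $p_{Y|X}$. This look at the data turns out to be worthless to first order. Since $X$ usually consists of many features, it is natural to give nature the same look before each of them. *Is it still worthless, and if not, how many unlabeled samples cancel it?* The question is a worst-case model of a table built column by column, where each new attribute is selected after the earlier columns have been inspected.

We answer both parts. For fixed $p\ne2$, the looks cost a bounded factor in estimating $p_X$, however many features there are. The condition $m=o(n)$ then remains sufficient, provided for $p<2$ that there are $o(m)$ cells. For $p=2$ the cost is unbounded, and we determine it with its constant. This gives a necessary and sufficient number of unlabeled samples. It also gives a regime with $m=o(n)$ in which the composition of minimax estimators is no longer first-order optimal, although another composition is.

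Two lines of work are closest to ours. Kirichenko and Grünwald [7] proved that a stopping time chosen by nature raises the minimax rate for a Gaussian mean by an iterated logarithm, up to constants. Here the sample size is fixed, and it is the target that depends on the data. Second, our cells can be realized as nested subintervals of $[0,1]$, so the loss of the empirical pmf is controlled by the $p$-variation of the uniform empirical process. Dudley [8] and Qian [9] found the order of this variation, including a factor $\log\log$ at $p=2$. Lewko and Lewko [10] found the constant $2$ for the square variation of partial sums. Those results choose the partition with the whole sample in view. They do not capture the number of rounds, and they give no lower bound for a sequential adversary or for general estimators.

## II. Preliminaries & Notation

Logarithms are natural. We write $\wedge$ and $\vee$ for minimum and maximum, $a_+=a\vee0$, and $a\sim b$ if $a/b\to1$. The feature alphabet is $\mathcal X=\{0,1\}^d$, and its elements are called cells. The label alphabet $\mathcal Y$ has a fixed size $k\ge2$. We put $N=m+n$.

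The data are $N$ records, generated in rounds. In round $j\le d$, nature sees the first $j-1$ features of all records and chooses a kernel $p_{X_j|X_1,\dots,X_{j-1}}$. Feature $j$ is then drawn from this kernel, independently across records. Finally nature sees all features and chooses $p_{Y|X}$, from which the first $m$ records receive labels. The target $p_{XY}$ is the product of the chosen kernels. The estimator sees only the records. We define

$$
\bar R^p_{m,n,d}\triangleq\inf_{\hat q_{XY}}\sup\ \mathbb E\|p_{XY}-\hat q_{XY}\|_p^p,\qquad
\bar r^p_{N,d}\triangleq\inf_{\hat q_X}\sup\ \mathbb E\|p_X-\hat q_X\|_p^p .
$$

The suprema are over nature's strategies, which may be randomized. The second problem has no labels. A strategy that ignores the data is called *oblivious*.

We write $\pi_x=p_X(x)$. The numbers of records and of labeled records in cell $x$ are $N_x$ and $M_x$. We put $\hat\pi_x=N_x/N$ and $\varepsilon_x=\hat\pi_x-\pi_x$.

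Let $r^p_i$ be the ordinary minimax risk for a pmf on $\mathcal Y$ from $i$ samples. It satisfies $r^p_i\sim C_p\,i^{-p/2}$ (Theorem 5 in the Appendix). An estimator is *first-order optimal* if its worst-case risk is asymptotic to the minimax risk. Following [5], the *joint composition* based on a univariate estimator applies that estimator to the labels in each cell $x$ and multiplies the result by $\hat\pi_x$.

Two univariate estimators matter for $p=2$. Both have the form $u+\lambda_i(\bar q-u)$, where $u$ is uniform and $\bar q$ is the empirical pmf of $i$ samples. Trybuła's minimax estimator has $\lambda_i=\sqrt i/(1+\sqrt i)$ and risk $r_i^2=(1-1/k)/(1+\sqrt i)^2$ [2]. The add-$1/k$ estimator has $\lambda_i=i/(1+i)$.

With $1/0=\infty$, the results are expressed through

$$
T\triangleq d\wedge\log N\wedge\frac1{|p-2|},\qquad K\triangleq2^d\wedge N,\qquad
\rho\triangleq\frac{K^{(1-p/2)_+}}{N^{p/2}},\qquad s\triangleq\frac{2\log T}{N}.
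$$

Against oblivious strategies, the minimax risk for $p_X$ is $\Theta(\rho)$; see Section IV-A.

The proofs use i.i.d. standard exponential lifetimes $E_1,\dots,E_N$ and the processes

$$
S(t)=\#\{i\le N:E_i>t\},\qquad M(t)=\#\{i\le m:E_i>t\},
$$

$$
\mu(t)=Ne^{-t},\qquad Z(t)=\frac{S(t)-\mu(t)}{\sqrt{\mu(t)}},\qquad U(t)=\frac{me^{-t}}{M(t)+1}.
$$

Constants $C$ depend only on $k$ and on upper bounds for the exponents involved. All upper bounds are uniform over nature's strategies.

## III. Results

### A. Main Theorems

**Theorem 1.** Fix $p_0\ge2$. Uniformly over $1\le p\le p_0$, $d\ge1$ and $N\ge2$, we have $\bar r^p_{N,d}=\Theta(\rho\log(2+T))$. Along any sequence of $(N,d,p)$ with $T\to\infty$,

$$
\bar r^p_{N,d}\sim2\rho\log T .
$$

The empirical pmf attains both bounds. In particular, $\bar r^2_{N,d}\sim 2N^{-1}\log(d\wedge\log N)$ as $N,d\to\infty$.

**Theorem 2.** Fix $p\ge1$ with $p\ne2$. Let $m\to\infty$ and $m=o(n)$. If $p>2$, let $d$ be arbitrary, and if $p<2$, let $2^d=o(m)$. Then

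$$
\bar R^p_{m,n,d}\sim2^{d(1-p/2)_+}\,r^p_m ,
$$

and oblivious strategies already force this risk. The joint composition based on any first-order optimal estimator for $r_i^p$ is first-order optimal.

**Theorem 3.** Let $p=2$ and $m\to\infty$, with $n\ge0$ arbitrary.

(a) If $d\to\infty$, then

$$
\bar R^2_{m,n,d}\sim\frac sk+\Big(1-\frac1k\Big)\Big(s\vee\frac1m\Big),
$$

and the joint composition based on the add-$1/k$ estimator is first-order optimal.

(b) For arbitrary $d\ge1$, we have $\bar R^2_{m,n,d}\sim r_m^2$ if and only if

$$
m\log\big(2+(d\wedge\log m)\big)=o(n).
$$

**Theorem 4.** Let $p=2$ and $m,d\to\infty$. The joint composition based on Trybuła's estimator has worst-case risk asymptotic to

$$
\frac sk+\Big(1-\frac1k\Big)\Big(\sqrt s+\frac1{\sqrt m}\Big)^2 .
$$

For $n\sim2m\log T$, this exceeds the minimax risk by the factor $4-3/k+o(1)$.

For $p\ge2$, our upper bounds never use that the features are binary. In that range the theorems hold for arbitrary finite feature alphabets with at least two letters each.

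### B. Sketch of the Proof

We follow the cell of one extra record that nature cannot see. The counts in this cell evolve like $S$ and $M$, observed at $d$ adaptively chosen times. If $\tau$ is the last of these times, Lemma 1 gives, for every $f\ge0$,

$$
\mathbb E\sum_{x:\pi_x>0}\pi_x f(\pi_x,N_x,M_x)=\mathbb E f\big(e^{-\tau},S(\tau),M(\tau)\big).\tag{1}
$$

Nature has about $T$ useful chances to find a large value of $|Z|$, so it can reach about $\sqrt{2\log T}$. Lemma 3 shows that it can do no better.

For the lower bound, nature stops splitting a cell once its count is atypical. The estimator can see which cells were stopped, and it could correct a deviation of known sign. Lemma 4 therefore uses a prior and a two-sided rule under which the sign remains hidden.

## IV. Proofs for Theorems

### A. Proof for Theorem 1

Let $t_*=0$ for $p\ge2$ and $t_*=\log K$ for $p<2$. Put $w(t)=e^{(1-p/2)(t-t_*)}$. Cells of probability zero are empty, so (1) gives

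$$
\mathbb E\sum_x|\varepsilon_x|^p=\rho\ \mathbb E\big[w(\tau)|Z(\tau)|^p\big].\tag{2}
$$

We divide the range of $\tau$ into three parts.

First, the event $\tau>\log N$ corresponds to cells with $\pi_x<1/N$. By Lemma 2(b), they contribute at most $CN^{1-p}$ to (2). This is $O(\rho)$ if $p\ge2$ or $K=N$. Otherwise there are only $K$ cells, and Hölder's inequality with the bound for exponent $2$ gives $K^{1-p/2}(C/N)^{p/2}=O(\rho)$.

Second, suppose $p<2$ and $t_*<\tau\le\log N$. This requires $K=2^d$, so Lemma 1 gives $\mathbb P(\tau\ge t_*+j)\le e^{-j}$. By Hölder's inequality and Lemma 2(a) with exponent $4p$, the block $[t_*+j,t_*+j+1]$ contributes at most $C\rho\,e^{j/2}e^{-3j/4}$. The sum over $j\ge0$ is $O(\rho)$.

The remaining range is $I=[0,\log N]$ for $p\ge2$ and $I=[0,t_*]$ for $p<2$. On $I$ we have $w(t)=e^{-|p-2||t-t_*|/2}\le1$. Put $H=16\vee2T\log(2+T)$. If $T=d\wedge\log N$, let $J=I$. Otherwise $T=1/|p-2|$, and we let $J=\{t\in I:|t-t_*|\le H\}$. In that case Lemma 2(a) bounds the contribution of $I\setminus J$ by

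$$
C\rho\sum_{j\ge0}e^{-(H+j)/(2T)}\le C\rho\,\frac{1+2T}{2+T}=O(\rho).
$$

In both cases $d\wedge|J|\le H$. For any $a\in[1/2,1)$, Lemma 3 and Minkowski's inequality now give

$$
\mathbb E\sum_x|\varepsilon_x|^p\le\rho\Big(\sqrt{2a^{-1}\log H}+(C_a\log\log H)^{1/p}\Big)^p+C\rho .
$$

Since $|p-2|\le1/T$, this is $O(\rho\log(2+T))$. As $T\to\infty$ it equals $(2/a+o(1))\rho\log T$. Letting $a\uparrow1$ proves the upper bounds.

Lemma 4 gives the matching lower bound as $T\to\infty$. For bounded $T$, restrict nature to oblivious strategies on $\kappa$ cells, with $\kappa=K$ for $p<2$ and $\kappa=2$ for $p\ge2$. Theorem 6, the inequality $\|v\|_p^p\ge\kappa^{1-p}\|v\|_1^p$ and Jensen's inequality give a lower bound of order $\rho$.

This is also the order of the oblivious risk. For a fixed $p_X$, at most $K$ cells have $\pi_x\ge1/N$, and they contribute at most $C\sum(\pi_x/N)^{p/2}\le C\rho$. The other cells were bounded above. ∎

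### B. Proof for Theorem 2

Let $\varrho_i\sim C_pi^{-p/2}$ be the worst-case risk of the univariate estimator, and let $\hat q_x$ be its output in cell $x$. The error in row $x$ is

$$
\pi_x(\hat q_x-p_{Y|X=x})+\varepsilon_x\hat q_x .
$$

Here $T$ is bounded and $\|\hat q_x\|_p\le1$. By Theorem 1, the second term has total risk $O(\rho)$, which is negligible because $m=o(N)$. By Minkowski's inequality it suffices to treat the first term. By (1), its risk is at most

$$
\mathbb E\sum_x\pi_x^p\varrho_{M_x}=m^{-p/2}\,\mathbb E\big[e^{(1-p/2)\tau}W\big],\qquad
W\triangleq U(\tau)^{p/2}(M(\tau)+1)^{p/2}\varrho_{M(\tau)} .
$$

By Lemma 2(d), $W$ has bounded moments of every order. For any $L\to\infty$, the same lemma shows that $(W-C_p)\mathbf 1\{me^{-\tau}\ge L\}$ tends to zero in probability, and hence in every moment.

For $p>2$, take $L=\sqrt m$. The weight $e^{(1-p/2)\tau}$ is at most $1$, and it tends to zero uniformly on $\{me^{-\tau}<L\}$. The last expectation is therefore at most $C_p+o(1)$.

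For $p<2$, take $L=\sqrt{m2^{-d}}$. Since $\mathbb Ee^\tau\le2^d$, we have $\mathbb P(me^{-\tau}<L)\le1/L$. Hölder's inequality bounds the expectation by

$$
(\mathbb Ee^\tau)^{1-p/2}(\mathbb EW^{2/p})^{p/2}\le2^{d(1-p/2)}(C_p+o(1)).
$$

The lower bound uses the marginals of [5], [6]. Let $p_X$ be uniform on $\kappa$ cells, with $\kappa=1$ for $p>2$ and $\kappa=2^d$ for $p<2$. Fix $\delta>0$ and put $i=\lceil(1+\delta)m/\kappa\rceil$. Draw the rows of $p_{Y|X}$ independently from the prior $\Lambda_i$ of Theorem 5. Bayes risk does not increase with the sample size, and $\mathbb P(M_x\le i)\to1$. The risk is thus at least $\kappa^{1-p}(C_p-o(1))i^{-p/2}$. Let $\delta\downarrow0$. ∎

### C. Proof for Theorem 3

*Upper bound.* Consider the joint composition based on $u+\lambda_i(\bar q-u)$. Condition on the features and on nature's choices, and write $q=p_{Y|X=x}$ and $\lambda=\lambda_{M_x}$. Separating the component along $u$, the expected loss in row $x$ is

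$$
\frac{\varepsilon_x^2}k+\frac{\lambda^2\hat\pi_x^2}{M_x}\big(1-\|q\|_2^2\big)+(\lambda\hat\pi_x-\pi_x)^2\Big(\|q\|_2^2-\frac1k\Big).\tag{3}
$$

The middle term is zero if $M_x=0$.

Put $\eta_x=(M_x+1)^{-1/2}$ and $\alpha_x=\eta_x\pi_x$. By (1) and Lemma 2(c),

$$
\mathbb E\sum_x\alpha_x^2\le\frac1m.\tag{4}
$$

For the add-$1/k$ estimator, $\lambda\hat\pi_x/\sqrt{M_x}\le\alpha_x+\eta_x|\varepsilon_x|$ and $|\lambda\hat\pi_x-\pi_x|\le|\varepsilon_x|+\eta_x\alpha_x$. Let $\Gamma_x$ be the larger of these two bounds. Then (3) is at most $\varepsilon_x^2/k+(1-1/k)\Gamma_x^2$, and

$$
\Gamma_x\le\alpha_x+|\varepsilon_x|,\qquad\Gamma_x\le(1+\eta_x)(\alpha_x\vee|\varepsilon_x|).\tag{5}
$$

Write $\bar s=\mathbb E\sum_x\varepsilon_x^2$. By (4) and the first inequality in (5), the risk is at most

$$
\frac{\bar s}k+\Big(1-\frac1k\Big)\Big(\sqrt{\bar s}+\frac1{\sqrt m}\Big)^2.\tag{6}
$$

In part (a), Theorem 1 gives $\bar s\le(1+o(1))s$. So (6) suffices if $sm\to0$ or $sm\to\infty$. Passing to subsequences, we may assume $sm=\Theta(1)$, that is, $N=\Theta(m\log T)$.

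Fix $\delta\in(0,1)$. Call a cell *good* if

$$
m\pi_x\ge\log T,\qquad\tfrac12m\pi_x\le M_x+1\le(1+\delta)m\pi_x,\qquad\varepsilon_x^2\le(1+\delta)s\pi_x ,
$$

and *bad* otherwise. We claim that

$$
\mathbb E\sum_{x\text{ bad}}\varepsilon_x^2=o(s).\tag{7}
$$

By (1), we must show that the failure of each condition contributes $o(\log T)$ to $\mathbb EZ(\tau)^2$.

If the first condition fails, then $\mu(\tau)=O(\log^2T)$. Lemma 2(a) and (b) bound this contribution by $O(\log\log T)$.

If the first condition holds, then $\tau\le\log N$. Put

$$
Q=\big(|Z(\tau)|-\sqrt{(2+\delta)\log T}\big)_+\mathbf 1\{\tau\le\log N\}.
$$

Lemma 3 with $H=T$ gives $\mathbb EQ^2=O(\log\log T)$. By Lemma 2(d), the probability that the first condition holds and the second fails is $o(1)$. This event contributes at most $o(\log T)+2\mathbb EQ^2$. If the first condition holds and the third fails, then $Z(\tau)^2>(2+2\delta)\log T$, and so $|Z(\tau)|\le C_\delta Q$. This proves (7).

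In a good cell, $\eta_x=o(1)$ and $\varepsilon_x^2\le(1+\delta)^2sm\,\alpha_x^2$. Hence (5) gives, for every cell,

$$
\Gamma_x\le(1+\delta+o(1))\big(1\vee\sqrt{sm}\big)\alpha_x+|\varepsilon_x|\mathbf 1\{x\text{ bad}\}.
$$

By (4), (7) and Minkowski's inequality, $\mathbb E\sum_x\Gamma_x^2\le(1+\delta+o(1))^2(s\vee m^{-1})$. Letting $\delta\downarrow0$ proves the upper bound in (a).

*Lower bound.* Suppose a strategy for the features always produces a support of at most $\kappa=o(m)$ cells. Suppose also that it forces risk at least $v$ on every randomized $\mathbb R^{\mathcal X}$-valued estimator of $p_X$. We claim that

$$
\bar R^2_{m,n,d}\ge v\vee\Big(\frac vk+\frac{1-1/k-o(1)}m\Big).\tag{8}
$$

A constant label gives the first term. For the second, draw the rows of $p_{Y|X}$ independently from the Dirichlet law with all parameters $\beta/k$, where $\beta=\sqrt{m/\kappa}$. Split each row of the error into its component along $u$ and the orthogonal component.

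The first component has squared norm $(\sum_y\hat q_{XY}(x,y)-\pi_x)^2/k$. Given the features, the labels are independent of $p_X$. These components therefore contribute at least $v/k$.

For the orthogonal components, reveal $p_X$ to the estimator. The Bayes risk for the conditional pmf in cell $x$ is $\frac{\beta(1-1/k)}{(\beta+1)(\beta+M_x)}$. By Cauchy–Schwarz,

$$
\sum_{x:\pi_x>0}\frac{\pi_x^2}{\beta+M_x}\ge\frac1{\beta\kappa+m}.
$$

Since $\beta\to\infty$ and $\beta\kappa=o(m)$, (8) follows.

If $N\le m^2$, Lemma 4 supplies $v\sim s$ with $\kappa=e^{o(T)}=m^{o(1)}$. If $N>m^2$, then $s=o(1/m)$, and we take $\kappa=1$ and $v=0$. This completes (a).

*Part (b).* The stated condition is equivalent to $m\log(2+T)=o(N)$. Indeed, both hold when $N>m^2$, and otherwise the two logarithms have the same order. Under this condition Theorem 1 gives $\bar s=o(1/m)$, so (6) and (8) give $\bar R^2_{m,n,d}\sim r_m^2$.

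If the condition fails, pass to a subsequence on which $m\log(2+T)/N$ is bounded away from zero and $T$ either diverges or stays bounded. If $T\to\infty$, part (a) exceeds $r_m^2$ by at least a constant times $1/m$. If $T$ is bounded, then $N=O(m)$. Use two cells with a $\mathrm{Beta}(\sqrt N/2,\sqrt N/2)$ prior, whose Bayes risk is $v=\frac12(1+\sqrt N)^{-2}$. Then (8) gives the same conclusion. ∎

### D. Proof for Theorem 4

For Trybuła's estimator,

$$
\lambda\hat\pi_x-\pi_x=\lambda\varepsilon_x-\frac{\pi_x}{1+\sqrt{M_x}}.\tag{9}
$$

Both $|\lambda\hat\pi_x-\pi_x|$ and $\lambda\hat\pi_x/\sqrt{M_x}$ are at most $\alpha_x+|\varepsilon_x|$. So (6) applies and gives the upper bound. Theorem 3 gives a matching lower bound if $sm\to0$ or $sm\to\infty$. We may therefore assume $N=\Theta(m\log T)$.

Take $g,B,h,\theta,b$ from (12) below. Nature uses fair bits up to depth $gh$ and zeros afterwards, with one exception. If a prefix at a depth divisible by $g$ has standardized count at most $-b$, all its later bits are zero. The label is constant. In Lemma 1, $\tau$ is then the first of the times $t_i=i\log B$, $i\le h$, with $Z(t_i)\le-b$, or $t_h$ if there is none.

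Given the past, $S(t_i)$ is binomial with parameters $S(t_{i-1})$ and $1/B$. Also $\mu(t_h)\ge B^2$. If $|Z(t_{i-1})|\le T$, then $Z(t_i)$ has conditional mean $O(T^{-3})$ and conditional variance $1+O(T^{-3})$. By the Berry–Esseen theorem, $Z(t_i)\le-b$ then has conditional probability at least $\theta/3$. Together with Chebyshev's inequality, this gives

$$
\mathbb P(Z(\tau)>-b)\le(1-\theta/3)^h+h/T^2\to0 .
$$

Moreover $me^{-\tau}\ge m2^{-gh}\to\infty$. By Lemma 2(d), $U(\tau)\to1$ and $M(\tau)\to\infty$ in probability.

Here $\|q\|_2=1$, and the two terms in (9) have the same sign when $\varepsilon_x<0$. By (1) and (3), the risk is at least

$$
\mathbb E\left[\frac{Z(\tau)^2}{kN}+\Big(1-\frac1k\Big)\Big(\frac{\lambda_{M(\tau)}|Z(\tau)|}{\sqrt N}+\frac{e^{-\tau/2}}{1+\sqrt{M(\tau)}}\Big)^2;\ Z(\tau)\le-b\right].
$$

Since $b^2/N\sim s$, this matches the upper bound. For $n\sim2m\log T$ we have $s\sim1/m$. The risk is then asymptotic to $(4-3/k)/m$, while Theorem 3 gives $1/m$. ∎

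## V. Supplementary Results

Lemma 1 uses the tagged-fragment idea from the theory of fragmentations [11]. Let $\mathcal F_t$ be generated by the deaths up to time $t$, together with auxiliary random variables independent of the lifetimes.

**Lemma 1.** For every strategy there are finite stopping times $0=\tau_0\le\dots\le\tau_d=\tau$ such that $\tau_j$ is $\mathcal F_{\tau_{j-1}}$-measurable and (1) holds. Moreover $\mathbb Ee^\tau\le|\mathcal X|$.

*Proof.* Add a record $X'$ that is drawn from the same kernels but hidden from nature. Given the outcome of the game, it has law $p_X$. The left side of (1) is therefore $\mathbb Ef(\pi_{X'},N_{X'},M_{X'})$.

We construct the game so that, after round $j$, the records agreeing with $X'$ are exactly those with $E_i>\tau_j$. In round $j$, let nature choose its kernel and draw $X'_j$ using auxiliary randomness. Let $z>0$ be the conditional probability of the letter drawn, and put $\tau_j=\tau_{j-1}+\log(1/z)$.

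Records with $E_i>\tau_j$ receive the letter $X'_j$. Records with $\tau_{j-1}<E_i\le\tau_j$ draw from the kernel conditioned to avoid $X'_j$. All other records draw from the kernel as usual. Given $\mathcal F_{\tau_{j-1}}$, the remaining lifetimes are i.i.d. standard exponential, so column $j$ has the correct conditional law. The history through round $j$ is $\mathcal F_{\tau_j}$-measurable, and the induction continues.

At the end, $(\pi_{X'},N_{X'},M_{X'})=(e^{-\tau},S(\tau),M(\tau))$. The last claim is (1) with $f=1/\pi_x$. ∎

**Lemma 2.** Let $q\ge1$.

(a) For $0\le t\le\log N$, $\ \mathbb E\sup_{t\le t'\le t+1}|Z(t')|^q\le C$.

(b) $\mathbb E\big[|S(\tau)-\mu(\tau)|^q/\mu(\tau);\ \tau>\log N\big]\le C$.

(c) $\mathbb EU(\tau)\le1$.

(d) $\mathbb E\sup_tU(t)^q\le C$. As $L\to\infty$, $\sup\{|U(t)-1|:me^{-t}\ge L\}\to0$ in probability, uniformly in $m\ge L$.

*Proof.* The process $S/\mu$ is a nonnegative martingale. A binomial variable with mean $\mu\ge1/e$ has $q$th absolute central moment at most $C\mu^{q/2}$. Doob's inequality with exponent $q\vee2$ gives (a).

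For (b), put $t_0=\log N$, so that $\mu(t_0)=1$. On $\{\tau>t_0\}$ the integrand is at most $1+S(t_0)^{q-1}S(\tau)/\mu(\tau)$. Optional stopping bounds the expectation by $1+\mathbb ES(t_0)^q\le C$.

The drift of $U$ is zero when $M\ge1$ and negative when $M=0$. So $U$ is a nonnegative supermartingale with $U(0)\le1$, which gives (c).

For (d), let $\nu=m2^{-j}$ with $j\ge1$, and consider the times with $\nu\le me^{-t}\le2\nu$. There $U\le2\nu$ always, and $U\le4$ unless $M(\log(m/\nu))<\nu/2$. By the Chernoff bound, this event has probability at most $e^{-\nu/8}$. Hence $\mathbb E\sup U^q\le4^q+\sum_\nu(2\nu)^qe^{-\nu/8}\le C$. Finally, the martingale $M(t)e^t/m$ has mean $1$ and variance at most $1/L$ at time $\log(m/L)$. Doob's inequality gives the last assertion. ∎

The next lemma rests on a drift inequality of Foster–Lyapunov type [12].

**Lemma 3.** Let $a\in[1/2,1)$ and $q\ge1$. Let $J\subseteq[0,\log N]$ be a closed interval, and let $H\ge16\vee(d\wedge|J|)$. Then

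$$
\mathbb E\Big[\big(|Z(\tau)|-\sqrt{2a^{-1}\log H}\big)_+^q;\ \tau\in J\Big]\le C_a\log\log H .
$$

*Proof.* Put $\psi=S\log(S/\mu)-S+\mu$ and $\Phi=e^{a\psi}$. The pair $(S,\mu)$ has generator

$$
\mathcal Gf=S\big(f(S-1,\mu)-f(S,\mu)\big)-\mu\,\partial_\mu f .
$$

We first show that, for some $C_a\ge1$,

$$
\mathcal G\Phi\le C_a-\Phi\qquad\text{whenever }\mu\ge1.\tag{10}
$$

We have $-\mu\,\partial_\mu\psi=S-\mu$. For $S\ge1$,

$$
\psi(S-1,\mu)-\psi(S,\mu)=-\int_{S-1}^S\log\frac y\mu\,dy\le\log\frac\mu S+\frac1S .
$$

Set $S'=Se^{a/((1-a)S)}$ for $S\ge1$, and $S'=0$ for $S=0$. Then $S\le S'\le S+c$ with $c=e^{a/(1-a)}$, and

$$
\frac{\mathcal G\Phi}\Phi\le S'^{\,1-a}\mu^a-(1-a)S-a\mu\le(1-a)\Big[c-\big(\sqrt{S'}-\sqrt\mu\big)^2\Big].
$$

The second step uses the weighted AM–GM inequality $S'^{\,1-a}\mu^a\le2(1-a)\sqrt{S'\mu}+(2a-1)\mu$.

The right side is at most $-1$ unless $|\sqrt S-\sqrt\mu|\le c'$, where $c'$ depends only on $a$. In that case $\psi\le(S-\mu)^2/\mu\le c'^2(2+c')^2$, so $\mathcal G\Phi+\Phi\le(c+1)\Phi$ is bounded. This proves (10).

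It follows that $e^t(\Phi(t)-C_a)$ is a bounded supermartingale on $[0,\log N]$. Since $\Phi(0)=1$, we have $\mathbb E\Phi(t)\le C_a$ on this interval. Let $\sigma_j$ be the point of $J$ nearest to $\tau_j$. It is a stopping time, and it is $\mathcal F_{\sigma_{j-1}}$-measurable. Optional stopping therefore gives

$$
\mathbb E[\Phi(\sigma_j)\mid\mathcal F_{\sigma_{j-1}}]\le\Phi(\sigma_{j-1})+C_a\big(1-e^{-(\sigma_j-\sigma_{j-1})}\big).
$$

The last factor is at most $1\wedge(\sigma_j-\sigma_{j-1})$. Summing over $j$,

$$
\mathbb E[\Phi(\tau);\ \tau\in J]\le C_a\big(1+(d\wedge|J|)\big)\le2C_aH.\tag{11}
$$

Let $V=(a\psi(\tau)-\log H)_+\mathbf 1\{\tau\in J\}$. By (11), $\mathbb Ee^V\le1+2C_a$. The standard inequality $\psi\ge(S-\mu)^2/(2\mu+\frac23|S-\mu|)$ implies $|Z|\le\sqrt{2\psi}+\psi/\sqrt\mu$. If $\tau\in J$ and $\mu(\tau)\ge\log^2H$, we obtain

$$
|Z(\tau)|\le\sqrt{2a^{-1}\log H}+\sqrt{2V/a}+(1+V)/a .
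$$

This range thus contributes at most a constant. The range $1\le\mu<\log^2H$ is covered by $1+2\log\log H$ unit time intervals, and Lemma 2(a) applies to each. ∎

**Lemma 4.** Let $T\to\infty$. Nature has a randomized strategy against which every $\mathbb R^{\mathcal X}$-valued estimator, randomized or not, satisfies

$$
\mathbb E\|p_X-\hat q_X\|_p^p\ge(2-o(1))\rho\log T .
$$

For $p\ge2$, the support of $p_X$ under this strategy has at most $e^{o(T)}$ cells.

*Proof.* By conditioning on its random seed, we may assume the estimator is deterministic. Let $\xi$ be standard normal, and define

$$
g=\lceil8\log_2T\rceil,\quad B=2^g,\quad h=\Big\lfloor\frac T{\log^2T}\Big\rfloor,\quad\theta=\frac{\log^3T}T,\quad\mathbb P(|\xi|>b)=\theta.\tag{12}
$$

Then $gh=o(T)$, $h\theta\to\infty$ and $b^p\sim b^2\sim2\log T$.

Let $D=gh$ if $p\ge2$, and $D=d\wedge(\lfloor\log_2N\rfloor-2g)$ if $p<2$. For large $T$ we have $gh\le D\le d$ and $2^D\le N/B^2$. A *checkpoint* is a binary string of length $\ell_i=D-(h-i)g$ for some $1\le i\le h$. Each $\ell_i$ is within $o(T)$ of $0$ if $p\ge2$, and within $o(T)$ of $\log_2K$ if $p<2$. Since $|p-2|\le1/T$, uniformly in $i$,

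$$
2^{\ell_i(1-p/2)}N^{-p/2}\sim\rho.\tag{13}
$$

*The strategy.* Nature draws a pmf $P$ on $\{0,1\}^D$ from the Dirichlet law with all parameters $B$. It independently draws a gamma variable $G$ with unit scale and shape $A=N+B2^D$. Note that $A\sim N$. For a prefix $v$, let $P_v$ be its mass under $P$ and $N_v$ its count, and put

$$
A_v=N_v+B2^{D-|v|},\qquad G_v=GP_v,\qquad Z_v=\frac{G_v-A_v}{\sqrt{A_v}} .
$$

Nature uses the kernels of $P$ until a prefix reaches a checkpoint $v$ with $|Z_v|>b$. It then *freezes* $v$, meaning that all later bits following $v$ are zero. All bits after depth $D$ are zero. The support has at most $2^D$ cells, and a frozen $v$ produces the cell $v0\cdots0$ with mass $P_v$.

Equivalently, draw $N$ latent strings i.i.d. from $P$, and overwrite with zeros the bits following a frozen prefix. We use the latent counts to define $N_v$ for every $v$. Given the latent strings, $P$ is Dirichlet with parameters $(A_w)_{|w|=D}$, which sum to $A$. Hence the variables $(G_w)_{|w|=D}$ are conditionally independent gamma variables with shapes $A_w$.

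*What the estimator knows.* Fix a checkpoint $v$. Let $\mathcal H_v$ be generated by the latent strings and by those $G_w$, $|w|=D$, for which $w$ does not extend $v$. Given $\mathcal H_v$, the variable $G_v$ is still gamma with shape $A_v$.

Let $F_v$ be the event that $v$ is frozen. On $F_v$, no proper prefix of $v$ is frozen, and the extensions of $v$ play no role. Every other checkpoint has an $\mathcal H_v$-measurable score. So on $F_v$, the observed records coincide with an $\mathcal H_v$-measurable data set. In particular, the estimate at $v0\cdots0$ coincides on $F_v$ with an $\mathcal H_v$-measurable variable $c_v$.

The frozen masses sum to at most $1$, so

$$
\mathbb E\sum_v\mathbf 1_{F_v}|P_v-G_v/A|^p\le\mathbb E|1-G/A|^p=O(N^{-p/2})=O(\rho).
$$

By Minkowski's inequality, it suffices to prove

$$
\Sigma\triangleq\mathbb E\sum_v\mathbf 1_{F_v}|G_v/A-c_v|^p\ge(1-o(1))\,b^p\rho.\tag{14}
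$$

*Freezing with either sign.* Let $v_1,\dots,v_i=v$ be the checkpoints on the path to $v$. Call $v$ *regular* if $|A_{v_l}/(A2^{-\ell_l})-1|\le1/T$ for all $l\le i$. Each of these ratios has mean $1$ and variance at most $2^{\ell_l}/N+2^{\ell_l-D}/B\le2/B$. So $v$ is regular with probability at least $1-2hT^2/B=1-o(1)$.

For $l<i$, write

$$
Z_{v_l}=\zeta_l+\sqrt{\frac{A_{v_{l+1}}}{A_{v_l}}}\;Z_{v_{l+1}},\qquad
\zeta_l=\frac{(G_{v_l}-G_{v_{l+1}})-(A_{v_l}-A_{v_{l+1}})}{\sqrt{A_{v_l}}}.\tag{15}
$$

The $\zeta_l$ are $\mathcal H_v$-measurable. Given the latent strings, they are independent, centered, and of variance at most $1$. If $v$ is regular and $T$ is large, the coefficient of $Z_{v_{l+1}}$ in (15) is at most $T^{-3}$. All the gamma shapes involved are then integers of size at least $B^2/4$. The Berry–Esseen theorem gives, conditionally on latent strings for which $v$ is regular,

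$$
\mathbb P\big(|\zeta_l|>b(1-2T^{-3})\big)\le\theta'\triangleq\theta+T^{-2},\qquad
\mathbb P(b<\pm Z_v\le2b)\ge(1-o(1))\frac\theta2.\tag{16}
$$

The second bound holds for each sign separately.

Let $\mathcal E_v\in\mathcal H_v$ be the event that $v$ is regular and $|\zeta_l|\le b(1-2T^{-3})$ for all $l<i$. Then $\mathbb P(\mathcal E_v)\ge(1-o(1))(1-\theta')^{i-1}$. On $\mathcal E_v\cap\{b<|Z_v|\le2b\}$, backward induction in (15) gives $|Z_{v_l}|\le b$ for all $l<i$. Thus $F_v$ occurs, whatever the sign of $Z_v$.

*Summing the loss.* By convexity, $(b-c)_+^p+(b+c)_+^p\ge2b^p$ for every real $c$. Apply this with $c=(Ac_v-A_v)/\sqrt{A_v}$ and use (16). On $\mathcal E_v$ we obtain

$$
\mathbb E\big[\mathbf 1_{F_v}|G_v/A-c_v|^p\mid\mathcal H_v\big]\ge(1-o(1))\,\theta\,b^p\,\frac{A_v^{p/2}}{A^p}
=(1-o(1))\,\theta\,b^p\,(2^{\ell_i}N)^{-p/2}.
$$

All error terms are uniform in $v$. There are $2^{\ell_i}$ checkpoints of length $\ell_i$, so (13) gives

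$$
\Sigma\ge(1-o(1))\,b^p\rho\sum_{i=1}^h\theta(1-\theta')^{i-1}.
$$

The sum equals $(\theta/\theta')(1-(1-\theta')^h)$, which tends to $1$. This proves (14). ∎

## VI. Conclusion

We let nature inspect the data before choosing each conditional law. For the feature pmf, this costs the factor $2\log\min\{d,\log N,1/|p-2|\}$ when the minimum is large. Squared error is therefore the only fixed $l_p^p$ loss for which the cost is unbounded. For that loss, we found how many unlabeled samples remove the cost and the first-order joint risk when the number of features grows. At the threshold, nature can align the error in the marginal with the bias of the univariate minimax estimator, so a composition with lighter shrinkage does strictly better. We have not determined the leading constant when $T$ is bounded and $n=O(m)$, nor the first-order joint risk for fixed $p<2$ when $2^d$ is not $o(m)$.

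## Appendix

We use two standard facts about i.i.d. sampling.

**Theorem 5.** Fix $p\ge1$, let $\xi$ be standard normal, and put

$$
C_p=\mathbb E|\xi|^p\,\max_q\sum_{y\in\mathcal Y}\big(q_y(1-q_y)\big)^{p/2},
$$

where the maximum is over pmfs on $\mathcal Y$. Then $r_i^p\sim C_pi^{-p/2}$. There are priors $\Lambda_i$ under which every $\mathbb R^{\mathcal Y}$-valued estimator from $i$ samples has Bayes risk at least $(C_p-o(1))i^{-p/2}$.

The empirical pmf gives the upper bound, by the central limit theorem along convergent sequences of pmfs and the uniform integrability that follows from Hoeffding's inequality. The lower bound is the local asymptotic minimax theorem [13, Theorem 8.11], applied at interior points of the simplex. The priors come from the minimax theorem [1].

**Theorem 6** (see [3], [4]). There is an absolute constant $c>0$ such that, for $2\le\kappa\le N$, the minimax $l_1$ risk for a pmf on $\kappa$ letters from $N$ i.i.d. samples is at least $c\sqrt{\kappa/N}$.

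After halving $c$, this also holds for $\mathbb R^\kappa$-valued estimators, since moving to an $l_1$-nearest pmf at most doubles the loss.
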